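# Auditing Class-Prior Estimation for Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-prior estimation (CPE) from positive and unlabeled data usually rests on *irreducibility*, an assumption that the data cannot confirm. Regrouping (Yao et al., 2022) tries to do without it by copying the most positive-looking unlabeled examples into the positive sample. We ask what happens if such examples are *checked* instead of copied. How many true labels make CPE valid for every distribution, and where should they be spent? With $n$ examples in each sample and $k$ labels, we show that the shortest assumption-free confidence interval for the prior $\pi$ has width of order
$$\sqrt{\frac{\pi(\kappa_{k/n}-\pi)}{k}}+\frac{\kappa_{k/n}}{k},\qquad\text{where }\ \kappa_q=\inf_A\frac{P_{\rm u}(A)+q}{P_{\rm p}(A)}.$$
This holds for each individual problem with $\pi$ bounded away from 1. One batch of labels from a single top-ranked set attains this order, and no adaptive strategy improves it. Certified root-$n$ accuracy therefore costs $\Theta(\sqrt n)$ labels if an anchor set exists and $\Theta(n)$ labels otherwise. If an anchor set of constant mass must be found in a class of VC dimension $d$, the cost is $\Theta(\sqrt{nd})$ for every such class.

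## 1 Introduction

In case-control *positive-unlabeled* (PU) learning, one sample comes from the positive distribution $P_{\rm p}$ and another from the mixture $P_{\rm u}=\pi P_{\rm p}+(1-\pi)P_{\rm n}$. Most PU classifiers need the class-prior $\pi$, but the two samples identify only an upper bound $\kappa^*$. Irreducibility is the assumption that $\kappa^*=\pi$ [2]. The stronger anchor set assumption permits estimation at essentially the rate $n^{-1/2}$ [5, 11]. When irreducibility fails, these estimators have a bias that the data do not reveal.

Yao et al. [13] sought a wrapper that leaves any base estimator unharmed under irreducibility and reduces its bias otherwise. Their method, ReCPE, copies the top fraction $p$ of the unlabeled sample into the positive sample. Zhu et al. [14] showed that the idealized copying step is biased downward under irreducibility. They recover $\pi$ from an upper bound on the class-posterior that is tight somewhere, and suggest that labels on part of the domain could supply an upper bound. Their rate takes the tight bound as given. Hirose et al. [6] replace irreducibility by conditional independence. In both cases one assumption is exchanged for another.

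True labels remove the need for any assumption, but their cost in this problem appears to be unknown. Perini et al. [10] estimate the prior in active PU learning without finite label bounds. Mansouri et al. [9] give label bounds for realizable classification under a different query model. Active inference [15] uses no positive sample and improves the constant in the rate $k^{-1/2}$. Without a positive sample, labels inside a selected set also certify nothing about the positives outside it [1].

We determine the cost. Our method, *Audited CPE* (AuCPE), selects a regrouping set and reads the labels of at most $k=pn$ of its members. We prove three things.

1. AuCPE gives a valid confidence interval for every distribution, and hence a wrapper of the kind sought in [13].
2. Given a correct ranking, its width is optimal for each individual problem, even among adaptive procedures designed for that problem. The match is up to constants, simultaneously in $n$, $k$, the confidence level and the distributions, for $\pi$ bounded away from 1.
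3. If a large anchor set lies somewhere in a class of VC dimension $d$, the width is at most of order $n^{-1/2}+k^{-1}+(d/n)^{1/4}k^{-1/2}$. This is sharp for anchor words, and sharp for every class up to a logarithmic factor in the last term.

Section 2 defines audits and the quantity that governs them. Section 3 presents the method and the theorems, Section 4 works out examples, and Section 5 concludes. Proofs are in Appendix A.

## 2 Certifiability of CPE

**Irreducibility and anchor sets.** A *problem* is a triple $P=(\pi,P_{\rm p},P_{\rm n})$ on a measurable space $\mathcal X$, with $0<\pi<1$. Its class-posterior is $\eta=\pi\,dP_{\rm p}/dP_{\rm u}$. Its maximum proportion is $\kappa^*=\inf P_{\rm u}(A)/P_{\rm p}(A)$, over sets with $P_{\rm p}(A)>0$. The problem is *irreducible* if $\kappa^*=\pi$. An *anchor set* satisfies $P_{\rm n}(A)=0<P_{\rm p}(A)$.

**Audits.** We receive independent i.i.d. samples $S_{\rm p}$ and $S_{\rm u}$, each of even size $n$. Every member of $S_{\rm u}$ has a hidden label that records its component. An *audit* sees both samples, reveals at most $k$ hidden labels, and returns an interval $I$. It may be randomized, and each query may depend on earlier answers. Throughout,
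$$0<\delta\le\tfrac1{10},\qquad t=\log\frac{16}\delta,\qquad 24t\le k\le n,\qquad p=\frac kn,\qquad \tau=\frac tk .$$
The letters $c$ and $C$ denote positive absolute constants.

**Definition 1.** An audit is *valid* if $\Pr(\pi\in I)\ge1-\delta$ for every problem on $\mathcal X$. It has *width* $\ell$ at $P$ if $\Pr(|I|\le\ell)\ge1-\delta$ under $P$. For a family $\mathcal P$ of problems, $W(\mathcal P)$ is the infimum of the $\ell$ for which one valid audit has width $\ell$ at every $P\in\mathcal P$. We write $W(P)=W(\{P\})$.

An audit competing for $W(P)$ may be tailored to $P$, provided it stays valid elsewhere. Benchmarks of this kind were used by Cai, Low and Xia [3].

**The penalized maximum proportion.** For $q>0$, let
$$\kappa_q(A)=\frac{P_{\rm u}(A)+q}{P_{\rm p}(A)}=\pi+\frac{(1-\pi)P_{\rm n}(A)+q}{P_{\rm p}(A)},\tag{1}$$
which is infinite if $P_{\rm p}(A)=0$. Write $\kappa_q(\mathcal A)$ for its infimum over a class $\mathcal A$, and $\kappa_q$ for its infimum over all measurable sets. Our bounds use the increasing function
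$$\Delta(\kappa)=\sqrt{\tau\pi(\kappa-\pi)}+\tau\kappa,\qquad \kappa\ge\pi .$$
Uniformly sampled labels give width of order $\Delta(1)$.

## 3 Auditing for CPE (AuCPE)

For a frequency $\hat z$ observed in $N$ trials, define the Bernstein interval
$$J(\hat z,N)=\big\{z\in[0,1]:\ |\hat z-z|\le\sqrt{2z(1-z)t/N}+t/N\big\},$$
with $J=[0,1]$ if $N=0$.

> **Algorithm 1 (AuCPE).**
>
> **Input:** samples $S_{\rm p}$ and $S_{\rm u}$, a budget $k$, a class of sets $\mathcal A$, and a penalty $q\ge p$.
>
> 1. Split both samples in half. Using the first halves, choose $\hat A\in\mathcal A\cup\{\mathcal X\}$ to minimize $(\hat P_{\rm u}(A)+q)/\hat P_{\rm p}(A)$. If $q>1$, take $\hat A=\mathcal X$ instead.
> 2. Using the second halves, form Bernstein intervals $J_u$ for $P_{\rm u}(\hat A)$ and $J_r$ for $P_{\rm p}(\hat A)$.
> 3. Reveal the labels of the first $k$ members of $\hat A$ in the second half of $S_{\rm u}$, or of all of them if there are fewer. Form the Bernstein interval $J_v$ from the fraction of positives.
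>
> **Output:** $I=\{x\in[0,1]: xr'=v'u'\text{ for some }u'\in J_u,\ r'\in J_r,\ v'\in J_v\}$, or $[0,1]$ if this interval is empty.

### 3.1 Motivation

A set $A$ has mass $u=P_{\rm u}(A)$, recall $r=P_{\rm p}(A)$ and precision $v=\Pr(Y=1\mid X\in A)$. These satisfy the familiar identity $\pi r=vu$ (see, e.g., [8]). PU data estimate $u$ and $r$, and labels are needed only for $v$.

Every set of positive recall thus identifies $\pi$, and the choice of set affects only the accuracy. A purer set makes $v$ easier to estimate, while a larger set makes $u/r$ easier to estimate. The penalty $q=p$ in (1) balances the two. Without a penalty, (1) is the criterion by which [13] defines the ideal regrouping set, and it need not have a minimizer.

**Proposition 1.** *For $q>0$, the infimum $\kappa_q$ is attained by $A_q=\{\eta>\pi/\kappa_q\}$. As $q\downarrow0$, we have $\kappa_q\downarrow\kappa^*$. The ratio $(\kappa_q-\pi)/q$ is at least 1. It stays bounded as $q\downarrow0$ if an anchor set exists, and tends to infinity otherwise.*

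Consider the example of [13], where $\pi=1/2$, $P_{\rm p}$ is uniform on $[1/2,1]$ and $P_{\rm n}$ is uniform on $[0,1]$. Here $\kappa_p=3/4+p$, so $\Delta(\kappa_p)$ has order $k^{-1/2}$. Now let $P_{\rm n}$ be uniform on $[0,3/4]$. The classes still overlap, but $\kappa_p=1/2+2p$ for $p\le1/6$, and $\Delta(\kappa_p)$ has order $n^{-1/2}+k^{-1}$.

### 3.2 Practical Implementation

As in ReCPE, one can train a positive-versus-unlabeled score $h$, here on separate data. Its *threshold class* consists of the sets $\{h>a\}$ and $\{h\ge a\}$ for $a\in\mathbb R$. Step 1 then takes one sort, and all labels are requested in one batch. A poor score can widen the interval but cannot invalidate it.

**Lemma 1.** *Let $\hat A$ be any set chosen independently of the second halves. With probability at least $1-6e^{-t}$, Steps 2 and 3 give $\pi\in I$ and $|I|\le C\Delta(\kappa_p(\hat A))$.*

To wrap a base CPE method, move its estimate $\hat\pi$ to the nearest point $\tilde\pi$ of $I$. Whenever $\pi\in I$,
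$$|\tilde\pi-\pi|\le\min\{|\hat\pi-\pi|,\ |I|\}.$$
So with probability at least $1-\delta$, the wrapper does not harm the base method and caps its error at $|I|$. This holds for every base method and every problem.

### 3.3 Theoretical Justification

**Choosing the set without labels.** Step 1 competes with the best set in the class. For VC classes we make the usual measurability assumptions.

**Theorem 1.** *AuCPE is valid. It has width $C\Delta(\kappa_q(\mathcal A))$ at every problem in each of the following cases.*

1. *$\mathcal A$ is a threshold class and $q=p$.*
2. *$\mathcal A$ has VC dimension $d$ and $q=p+C_0\sqrt{(d+t)/n}$, for a suitable absolute constant $C_0$.*

**Optimality for every problem.** The next theorem identifies the benchmark of Definition 1.

**Theorem 2.** *Every problem $P$ satisfies*
$$\frac{1-\pi}{180}\,\Delta(\kappa_p)\ \le\ W(P)\ \le\ C\,\Delta(\kappa_p).$$
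*The lower bound holds even if $P_{\rm p}$ is known. AuCPE attains the upper bound whenever its score is a strictly increasing function of $\eta$.*

Given the ranking, knowing the rest of the problem and querying adaptively therefore gain at most a factor $C/(1-\pi)$. Together with Proposition 1, the theorem characterizes the two classical assumptions.

**Corollary 1.** *Fix $P$ and $\delta$, and let $k\to\infty$ with $k/n\to0$.*

1. *If $P$ is not irreducible, then $W(P)\asymp k^{-1/2}$.*
2. *If $P$ is irreducible but has no anchor set, then $n^{-1/2}\ll W(P)\ll k^{-1/2}$.*
3. *If $P$ has an anchor set, then $W(P)\asymp n^{-1/2}+k^{-1}$.*

In particular, width $O(n^{-1/2})$ costs either $\Theta(\sqrt n)$ or $\Theta(n)$ labels, and nothing in between occurs. The positive sample is essential when the classes overlap. Without it, no audit can reliably detect a change of $\eta$ by a small multiple of $k^{-1/2}$ on a set where $\eta$ is bounded away from 0 and 1.

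**The cost of an unknown ranking.** For the next two theorems, fix $\delta=1/10$. Let $\mathcal P(\mathcal A)$ consist of the problems for which $\mathcal A$ contains an anchor set with $P_{\rm u}(A)\ge1/20$. Put
$$R=(d/n)^{1/4}k^{-1/2}.$$

**Theorem 3.** *For every class $\mathcal A$ of VC dimension $d$ with $2\le d\le n$,*
$$c\left(\frac1{\sqrt n}+\frac1k+\frac{R}{\log^3(e+\sqrt{nd}/k)}\right)\le W(\mathcal P(\mathcal A))\le C\left(\frac1{\sqrt n}+\frac1k+R\right).$$
*Consequently $W(\mathcal P(\mathcal A))=O(n^{-1/2})$ if and only if $k=\Omega(\sqrt{nd})$.*

The intuition for the fourth root is as follows. PU data cannot single out a pure set among competitors whose negative fraction is $b\approx\sqrt{d/n}$. Measuring a fraction $b$ with $k$ labels leaves an error $\sqrt{b/k}\approx R$. The labels expose about $kb$ negatives, which is too few to locate the pure set until $kb\approx d$.

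The upper bound is exact up to constants for *anchor words*, where one of $M$ binary features occurs only in positive examples.

**Theorem 4.** *Let $\mathcal X=\{-1,1\}^M$, and let $\mathcal A$ consist of the $M$ sets $\{x:x_j=1\}$, so that $d=\lfloor\log_2M\rfloor$. If $\log^3n\le M\le2^n$, then, with absolute constants,*
$$W(\mathcal P(\mathcal A))\asymp n^{-1/2}+k^{-1}+R .$$

## 4 Examples

We evaluate Theorem 2 on two irreducible problems without anchor sets. Here $\pi=1/2$ and $k/n\to0$, and constants may depend on the problem and on $\delta$.

**Polynomial overlap.** Let $P_{\rm p}$ be uniform on $[0,1]$, and let $P_{\rm n}$ have density $(\gamma+1)x^\gamma$ with $\gamma>0$. The best set has the form $[0,a)$, so $\kappa_p-\pi=\min_a(a^\gamma/2+p/a)\asymp p^{\gamma/(\gamma+1)}$. Hence
$$W(P)\asymp k^{-1}+n^{-\gamma/(2\gamma+2)}\,k^{-1/(2\gamma+2)}.$$
The best set has mass of order $p^{1/(\gamma+1)}$, which is much larger than $p$. AuCPE thus spreads its labels far beyond the top $k$ examples.

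**Gaussian classes.** Take identity covariances and means at distance $m$, as in the synthetic data of [13]. With $\bar\Phi$ the standard normal tail,
$$\kappa_p-\pi=\inf_z\left\{\frac{\bar\Phi(z)}{2\bar\Phi(z-m)}+\frac p{\bar\Phi(z-m)}\right\}.$$
The first term decreases in $z$ and the second increases. They cross at $z=\sqrt{2\log(1/p)}+o(1)$, where both have order $e^{-mz}$. Hence
$$W(P)\asymp k^{-1}+k^{-1/2}\exp\Big(-m\sqrt{\tfrac12\log(n/k)}\Big).$$

## 5 Conclusion

Checking a regrouping set makes CPE valid without assumptions, and the penalized maximum proportion $\kappa_{k/n}$ determines the attainable accuracy. We have not optimized constants or run experiments. Our results do not determine the optimal width when $\pi\to1$ or when the positive sample is much smaller than the unlabeled one. They also leave open whether some classes need a logarithmic factor in Theorem 3.

## Appendix A: Proofs

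We write $\mathrm{kl}$ for the Bernoulli relative entropy and use $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. We may assume that no example is queried twice. When the chain rule for relative entropy is applied to an audit's transcript, the audit's own choices contribute nothing.

### A.1 Proof of Proposition 1

The function
$$\psi(\lambda)=\max_A\{\lambda P_{\rm p}(A)-P_{\rm u}(A)\}=\int(\lambda\eta/\pi-1)_+\,dP_{\rm u}$$
is continuous and unbounded, and $\psi(0)=0$. Choose $\lambda$ with $\psi(\lambda)=q$. Then $\kappa_q(A)\ge\lambda$ for all $A$, with equality at $\{\eta>\pi/\lambda\}$. Exchanging the infima over $q$ and $A$ gives $\kappa_q\downarrow\kappa^*$.

By (1), the ratio $(\kappa_q-\pi)/q$ is at least $1/P_{\rm p}(A_q)\ge1$, and it is at most $1/P_{\rm p}(A)$ for any anchor set $A$. It diverges if $\kappa^*>\pi$. If $\kappa^*=\pi$, then $A_q$ decreases to $\{\eta=1\}$, which is $P_{\rm n}$-null. When there is no anchor set, this set is also $P_{\rm p}$-null, and the ratio again diverges. ∎

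### A.2 Proof of Lemma 1

We first show that any $z,z'\in J(\hat z,N)$ satisfy
$$|z'-z|\le6\big(\sqrt{z(1-z)t/N}+t/N\big).\tag{2}$$
Put $y=|z'-z|$, $s=t/N$ and $V=z(1-z)$. Since $z'(1-z')\le V+y$,
$$y\le2\sqrt{2Vs}+\sqrt{2ys}+2s\le2\sqrt{2Vs}+y/2+3s,$$
which gives (2).

Condition on $\hat A$. Let $u,r,v$ be its mass, recall and precision, with $v=0$ if $u=0$. Given their number $K$, the revealed labels are i.i.d. Bernoulli$(v)$. By Bernstein's inequality, with probability at least $1-6e^{-t}$ we have $u\in J_u$, $r\in J_r$ and $v\in J_v$. Work on this event. Then $\pi\in I$, because $\pi r=vu$.

Let $\kappa=\kappa_p(\hat A)$. If $\tau\kappa>10^{-3}$, the width bound follows from $|I|\le1$. Otherwise $\tau p\le10^{-3}r$. Put $F=vu=\pi r$, $G=(1-v)u$, and
$$E=\sqrt{\tau F(G+p)}+\tau(u+p)=r\Delta(\kappa).$$
Take $x\in I$, with $xr'=v'u'$. Since $t/(n/2)=2\tau p$, inequality (2) gives
$$|r'-r|\le12(\sqrt{r\tau p}+\tau p),\qquad|u'-u|\le12(\sqrt{u\tau p}+\tau p).$$
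Hence $r'\ge r/2$, $\pi|r'-r|\le12E$ and $v|u'-u|\le12E$.

We claim that $|v'u'-vu|\le CE$. If $u\le10^3\tau p$, then $u,u'\le C\tau p\le CE$, and the claim follows. Otherwise $J_u\subset[u/2,2u]$. As $J_u$ contains the empirical frequency, $K\ge\min(k,nu/4)$, and so $t/K\le4\tau(u+p)/u$. By (2) and $G\le u$,
$$u|v'-v|\le12\sqrt{\tau FG(u+p)/u}+24\tau(u+p)\le24E .$$
The claim now follows from $|v'u'-vu|\le2u|v'-v|+v|u'-u|$.

Finally, $(x-\pi)r'=v'u'-vu-\pi(r'-r)$. Therefore $|x-\pi|\le CE/r=C\Delta(\kappa)$. ∎

### A.3 Proof of Theorem 1

Validity follows from Lemma 1. Step 1 has the form of the upper-confidence rules of [2, 5], but its penalty can be much smaller than $n^{-1/2}$. We therefore use multiplicative deviations.

**Selection.** Let $q\le1$ and $0\le\alpha\le1/2$. Suppose that the first halves satisfy
$$|\hat Q(A)-Q(A)|\le\alpha Q(A)+q/6\qquad\text{for all }A\in\mathcal A,\ Q\in\{P_{\rm u},P_{\rm p}\}.\tag{3}$$
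This holds trivially for $A=\mathcal X$. Let $\lambda\le1+q\le2$ be the minimum in Step 1. Then $\hat P_{\rm u}(A)+q\ge\lambda\hat P_{\rm p}(A)$ for all $A\in\mathcal A$, with equality at $\hat A$. By (3),
$$(1-\alpha)P_{\rm u}(\hat A)+\tfrac q2\le\lambda(1+\alpha)P_{\rm p}(\hat A),\qquad\lambda(1-\alpha)P_{\rm p}(A)\le(1+\alpha)P_{\rm u}(A)+\tfrac{3q}2 .$$
Since $(1+\alpha)^2/(1-\alpha)^2\le1+16\alpha$, we get $\kappa_{q/2}(\hat A)\le(1+16\alpha)\kappa_{3q/2}(\mathcal A)$. Using (1) and $p\le q$,
$$\kappa_p(\hat A)-\pi\le2\big(\kappa_{q/2}(\hat A)-\pi\big)\le3\big(\kappa_q(\mathcal A)-\pi\big)+48\alpha\,\kappa_q(\mathcal A).$$
If $\alpha\le12\tau$, this implies $\Delta(\kappa_p(\hat A))\le C\Delta(\kappa_q(\mathcal A))$, because $\pi\le\kappa_q(\mathcal A)$. By Lemma 1, it suffices to prove (3) for such an $\alpha$ with probability at least $1-8e^{-t}$.

**Threshold classes.** Take $\alpha=12\tau\le1/2$ and $m=n/2$. By the quantile transform, it is enough to treat initial intervals of $[0,1]$ and $m$ uniform points.

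First take $T\sim\mathrm{Poi}(m)$ points, so that their counting function $N(x)$ is a Poisson process. For $\theta=\pm\alpha$, the process $\exp(\theta N(x)-mx(e^\theta-1))$ is a mean-one martingale, and $e^\theta-1\le\theta+\theta^2$. Ville's maximal inequality gives, for each sign,
$$\Pr\big(\exists x:\ \pm(N(x)-mx)>\alpha mx+t/\alpha\big)\le e^{-t}.$$
Here $t/\alpha=mp/6$. An upward violation by the first $m$ points persists if $T\ge m$, and a downward violation persists if $T\le m$. Each of these events has probability at least $1/2$, since the integer $m$ is a median of $T$. Summing over two signs and two samples, (3) fails with probability at most $8e^{-t}$.

**VC classes.** The standard bound from chaining and bounded differences [4] states that $\sup_{A\in\mathcal A}|\hat Q(A)-Q(A)|\le C\sqrt{(d+t)/n}$ with probability at least $1-e^{-t}$. For large $C_0$, this gives (3) with $\alpha=0$. In the remaining case $q>1$, we have $\kappa_p(\mathcal X)-\pi\le2\le2(\kappa_q(\mathcal A)-\pi)$, and Lemma 1 applies directly. ∎

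### A.4 Proof of Theorem 2

The upper bound follows from Theorem 1 and Proposition 1.

Suppose a valid audit has width $\ell$ at $P$, and let $P'$ be a problem with $|\pi'-\pi|>\ell$. The event $\{\pi\in I,\ |I|\le\ell\}$ has probability at least $0.8$ under $P$ and at most $\delta$ under $P'$. The transcripts then have relative entropy at least
$$0.8\log(1/\delta)-\log2\ge t/5 .$$
It suffices to construct $P'$ with relative entropy below $t/5$ and $|\pi'-\pi|\ge(1-\pi)\Delta(\kappa_p)/180$.

Let $f=\eta$ and $g=1-\eta$ be the positive and negative sub-densities with respect to $P_{\rm u}$. Put $\Gamma=(\kappa_p-\pi)/\pi>0$, so that
$$\Delta(\kappa_p)=\pi\big(\sqrt{\tau\Gamma}+\tau+\tau\Gamma\big).$$
In both cases below, $f'$ is proportional to $f$, so $P_{\rm p}$ does not change.

**Case $\Gamma<\tau$.** Let $\zeta=\tau/40$, $f'=(1-\zeta)f$ and $g'=g+\zeta f$. Then $P_{\rm u}$ does not change. Each label contributes at most $\mathrm{kl}(\eta,(1-\zeta)\eta)\le-\log(1-\zeta)\le2\zeta$, for a total of at most $t/20$. Moreover, $\pi-\pi'=\pi\zeta\ge\Delta(\kappa_p)/120$.

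**Case $\Gamma\ge\tau$.** Let $\zeta=\max(\sqrt{\tau\Gamma},\tau\Gamma)/40$. Then $\zeta\le\Gamma/4$ and $\pi\zeta\ge\Delta(\kappa_p)/120$. Put $B=\{g<\Gamma f/2\}$ and $a=\pi P_{\rm p}(B)$. The inequality $\kappa_p(B)\ge\kappa_p$ gives
$$\Gamma a\le(1-\pi)P_{\rm n}(B)+p\le\Gamma a/2+p,$$
so $a\le2p/\Gamma$. Define
$$f'=\frac{(1+\zeta)f}{1+\zeta a},\qquad g'=\frac{g-\zeta f\,\mathbf 1_{B^c}}{1+\zeta a}.$$
These have total mass 1, and $g-\zeta f\mathbf 1_{B^c}\ge g/2$, so they define a problem. Since $a\le\pi$ and $\zeta a\le1/2$,
$$\pi'-\pi=\frac{\pi\zeta(1-a)}{1+\zeta a}\ge\frac{1-\pi}{180}\Delta(\kappa_p).$$

Give the audit, free of charge, the flag $\mathbf 1\{X\in B,\ Y=1\}$ of every unlabeled example. The flag has mean $a$ under $P$ and $a'=(1+\zeta)a/(1+\zeta a)$ under $P'$. Given the flag, $X$ has the same law under both. The flagged sample therefore contributes
$$n\,\mathrm{kl}(a,a')\le\frac{n\zeta^2a}{1+\zeta}\le\frac{2k\zeta^2}{(1+\zeta)\Gamma}.$$
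Labels in $B$ are now known. A label outside $B$ contributes
$$\mathrm{kl}(f,(1+\zeta)f)\le\frac{\zeta^2f}{(1+\zeta)(g-\zeta f)}\le\frac{4\zeta^2}{(1+\zeta)\Gamma}.$$
Since $\zeta^2/(1+\zeta)\le\min(\zeta^2,\zeta)\le\tau\Gamma/40$, the total is at most $6t/40<t/5$. ∎

### A.5 Proof of Theorem 3

On $\mathcal P(\mathcal A)$ we have $\kappa_q(\mathcal A)-\pi\le20q$. Theorem 1 gives width $C(\sqrt{q/k}+1/k)$, which is the upper bound.

Put $s=k/\sqrt{nd}$, so that
$$R=\frac1{\sqrt{sn}}=\frac{\sqrt{sd}}k=d^{1/4}\big(n^{-1/2}k^{-1}\big)^{1/2}.\tag{4}$$
The last assertion of the theorem follows from the two bounds and (4). The lower bound uses moment matching for Poisson mixtures, as in [12], together with a reduction that controls adaptive queries.

**Step 1: reductions.** Take $\pi=1/2$, and let $P_{\rm p}$ and $P_{\rm n}$ be point masses at two shattered points. This problem lies in $\mathcal P(\mathcal A)$ and has $\kappa_p=1/2+p$. Theorem 2 gives
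$$W(\mathcal P(\mathcal A))\ge c\,(n^{-1/2}+k^{-1}).\tag{5}$$
By (4) and (5), we may assume that $1/d<s<1/e$ and that $d$, hence $n$, exceeds a large absolute constant. For a small absolute constant $c_1\le1/10$, set
$$D=d-1,\quad\lambda=\frac nD,\quad b=\lambda^{-1/2}\le1,\quad L=\Big\lceil\log\frac1s\Big\rceil,\quad\xi=\frac{c_1}{\sqrt{sd}},\quad\theta=\frac\xi{16L^3}.$$

**Step 2: matching moments.** Choose $0=z_0<\dots<z_L\le1$ to maximize the Vandermonde determinant. By maximality, the Lagrange polynomials $\phi_i$ of these nodes are bounded by 1 on $[0,1]$. Markov's inequality $\|Q'\|_\infty\le2L^2\|Q\|_\infty$ holds on $[0,1]$ for polynomials $Q$ of degree at most $L$. With Taylor's formula, it gives
$$|\phi_i(z+y)-\phi_i(z)|\le e^{2L^2|y|}-1\qquad\text{for }z\in[0,1].$$

Let $w^0$ put mass $1/2$ on $z_0$ and $1/(2L)$ on each other node. Define
$$\tilde z_m=z_m+\theta(1+bz_m),\qquad w^1_i=\sum_m w^0_m\,\phi_i(\tilde z_m).$$
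The weights $w^1_i$ sum to 1, and $|w^1_i-w^0_i|\le8L^2\theta\le\xi w^0_i$. So $w^1$ is a probability vector. Put
$$\mu_0(z)=\lambda(1+bz),\qquad\mu_1(z)=\mu_0(z)/(1+b\theta).$$
We have $\mu_1(\tilde z_m)=\mu_0(z_m)$. By Lagrange interpolation, the first $L$ moments of $\mu_j(Z)$ with $Z\sim w^j$ are the same for $j=0$ and $j=1$.

**Step 3: two random problems.** Let $x_0,\dots,x_D$ be shattered by $\mathcal A$. Under hypothesis $j$, draw *types* $Z_1,\dots,Z_D$ independently from $w^j$. Give $x_0$ weight $2n$, all in the negative class. For $m\ge1$, give $x_m$ weight $\mu_j(Z_m)$, of which $\mu_j(0)$ is in the positive class. Normalize by the total weight $\Lambda\in[2n,4n]$.

Then $P_{\rm p}$ is always uniform on $x_1,\dots,x_D$, and $\pi=D\mu_j(0)/\Lambda$. The mean $\bar\Lambda\in[3n,4n]$ of $\Lambda$ does not depend on $j$, and $\operatorname{Var}\Lambda\le D\lambda^2b^2=n$. Put $\bar\pi_j=D\mu_j(0)/\bar\Lambda$. Then
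$$\bar\pi_0-\bar\pi_1\ge b\theta/8\ge cR/L^3 .$$
By Chebyshev's inequality, with probability at least $0.98$ we have $|\pi-\bar\pi_j|\le2/\sqrt n$ and at least $0.4D$ points have type 0. These points form an anchor set of mass at least $1/20$, so the problem lies in $\mathcal P(\mathcal A)$.

**Step 4: a more informative experiment.** Observe at each point an independent Poisson count whose mean is the point's weight. In random order, the counts form an i.i.d. sample from $P_{\rm u}$. With probability at least $0.99$ this sample has at least $n$ members, and we run the audit on the first $n$.

A query at $x_0$ is answered "negative". For a query at $x_m$ with $m\ge1$, toss a visible coin with heads probability $b$. On tails, answer "positive". On heads, reveal $Z_m$ and answer "negative" with probability $Z_m/(1+bZ_m)$. The labels have the correct law, and this rule does not depend on $j$. The expected number of revealed types is at most $kb\le sd$.

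**Step 5: relative entropy.** Let $\nu_j$ be the marginal law of the count at $x_m$, for $m\ge1$. Let $\gamma_r$ be the difference between the two $r$th moments of $(\mu_j(Z)-\lambda)/\sqrt\lambda$. This variable equals $Z$ for $j=0$ and $(Z-\theta)/(1+b\theta)$ for $j=1$. Both expressions lie in $[-1,1]$, and they differ by at most $2\theta\le\xi$. Hence $|\gamma_r|\le(r+1)\xi$, while $\gamma_r=0$ for $r\le L$.

We use $\nu_0\ge\frac12\mathrm{Poi}_\lambda$ and the identity
$$\sum_N\frac{\mathrm{Poi}_\mu(N)\,\mathrm{Poi}_{\mu'}(N)}{\mathrm{Poi}_\lambda(N)}=e^{(\mu-\lambda)(\mu'-\lambda)/\lambda}.$$
Expanding the exponential gives
$$\mathrm{KL}(\nu_1\|\nu_0)\le\chi^2(\nu_1\|\nu_0)\le2\sum_{r>L}\frac{\gamma_r^2}{r!}\le C\xi^2e^{-L}\le C\xi^2s .$$

Given the counts, the types are independent. Queries and answers depend only on what has been revealed, so an unrevealed type keeps its posterior given its own count. The ratio $\mu_1(z)/\mu_0(z)$ is constant. The log-ratio of the two posteriors at $z_i$ is therefore
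$$\log(w^1_i/w^0_i)+\mu_0(z_i)-\mu_1(z_i)$$
plus a term that does not depend on $i$. Its range over $i$ has length at most $3\xi+\theta\le4\xi$, whatever the count. By Hoeffding's lemma, each revealed type contributes at most $(4\xi)^2/8=2\xi^2$.

The total relative entropy is at most $CD\xi^2s+2\xi^2sd\le Cc_1^2$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $0.1$.

**Step 6: conclusion.** Suppose a valid audit has width $\ell$ on $\mathcal P(\mathcal A)$. Under hypothesis $j$, with probability at least $3/4$, its midpoint is within $\ell/2+2/\sqrt n$ of $\bar\pi_j$. By Step 5, these two events cannot be disjoint. Hence $\ell+4/\sqrt n\ge cR/L^3$, and (5) completes the proof. ∎

### A.6 Proof of Theorem 4

By Theorem 3, it remains to prove $W(\mathcal P(\mathcal A))\ge cR$. Put $b=\sqrt{d/n}/1600$. By (4) and (5), we may assume that $1/b\le k\le\sqrt{nd}$ and that $M$ exceeds a large absolute constant. Let
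$$\epsilon=\tfrac1{10}\sqrt{b/k}=R/400\le b,\qquad\beta\in\{b,\ b+\epsilon\}.$$
We compare a planted mixture with an unplanted law, as in [7]. The comparison must hold uniformly over the examples that the audit may select.

**The planted experiment.** Draw $j$ uniformly from $\{1,\dots,M\}$. Let $\pi=1-\beta$, let $P_{\rm p}$ be uniform on the cube, and let $P_{\rm n}$ be uniform on $\{x_j=-1\}$. This problem lies in $\mathcal P(\mathcal A)$, and $P_{\rm u}$ has density $1-\beta x_j$ with respect to the uniform law.

Write $S_{\rm u}$ as an $n\times M$ sign matrix $X$. When row $i$ is queried, toss a visible coin with heads probability $2\beta/(1+\beta)$. On heads, reveal the sign $\sigma_i=X_{ij}$, but not the index $j$. Answer "negative" exactly when a sign $-1$ is revealed. The labels have the correct law. Let $\mathbb P_\beta$ be the law of the transcript, averaged over $j$.

**The unplanted experiment.** Under $\mathbb Q_\beta$, the matrix is uniform and the coins are as before. Each revealed sign is drawn independently, with $\Pr(\sigma_i=\sigma)=(1-\beta\sigma)/2$. The labels are then independent of the matrix and of each other, and each is negative with probability $\beta$. The audit's outputs under $\mathbb Q_b$ and $\mathbb Q_{b+\epsilon}$ therefore have relative entropy at most
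$$k\,\mathrm{kl}(b,b+\epsilon)\le2k\epsilon^2/b=0.02 .$$
Their total variation distance is at most $0.1$.

**Comparison.** Let $T$ be the set of rows whose sign is revealed. The likelihood ratio is
$$\frac{d\mathbb P_\beta}{d\mathbb Q_\beta}=\frac1M\sum_{j=1}^MV_j(T,\sigma),\qquad V_j(T,\sigma)=\prod_{i\notin T}(1-\beta X_{ij})\prod_{i\in T}(1+\sigma_iX_{ij}).$$
Work under $\mathbb Q_\beta$. Since $\mathbb E|T|\le4kb\le d/400$, we have $|T|\le d/4$ with probability at least $0.99$.

Fix a deterministic pair $(T,\sigma)$ with $|T|\le d/4$. The variables $V_j(T,\sigma)$ are i.i.d. and nonnegative, with mean 1 and
$$\mathbb EV_j^2\le e^{n\beta^2}2^{d/4}\le\sqrt M .$$
For $a\ge0$ we have $\mathbb Ee^{-aV_j}\le\exp(-a+a^2\sqrt M/2)$. By Chernoff's bound, their average is below $0.99$ with probability at most $\exp(-\sqrt M/20000)$.

The number of such pairs is at most
$$(2n+1)^{d/4}\le\exp\big(M^{1/3}\log_2M\big).$$
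For large $M$, with probability at least $0.99$ all the averages are at least $0.99$. When also $|T|\le d/4$, this covers the pair that the audit produces. Hence
$$\mathrm{TV}(\mathbb P_\beta,\mathbb Q_\beta)=\mathbb E_{\mathbb Q_\beta}\Big(1-\frac{d\mathbb P_\beta}{d\mathbb Q_\beta}\Big)_+\le0.03 .$$

The outputs under $\mathbb P_b$ and $\mathbb P_{b+\epsilon}$ are thus within total variation distance $0.16$. Suppose a valid audit had width $\ell<\epsilon$ on $\mathcal P(\mathcal A)$. The event $\{1-b\in I,\ |I|\le\ell\}$ would have probability at least $0.8$ under $\mathbb P_b$ and at most $0.1$ under $\mathbb P_{b+\epsilon}$, a contradiction. Therefore $W(\mathcal P(\mathcal A))\ge R/400$. ∎
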